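\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{eg}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dist}{dist}

\title{Few Moderates in the Battling Influencers Game:\\ Face Structure of Equilibria and Implications to Value Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Battling Influencers Game (BIG), $n$ players with distinct targets choose actions in a convex set $\X\subset\R^d$ to steer a receiver. It is known that at a pure Nash equilibrium (NE) all but one of them play on the boundary of $\X$. We show that nearly all of them play \emph{extreme points}. For almost all targets the NE is unique, and the dimensions of the faces occupied by the players sum to at most $d$. If arbitrary targets are perturbed by Gaussian noise of scale $\sigma$ and the weights are normalized, this sum obeys a Poisson bound with mean $\omega(\X)/\sigma$, where $\omega$ is the Gaussian width. The bound has no other dependence on $n$ or $d$, and its constant is optimal. We give extensions to nonlinear receivers, player-specific losses, finite action spaces and coarse correlated equilibria, and apply them to maximum likelihood value alignment.
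\end{abstract}

\section{Introduction}

People who know that their opinion will be averaged tend to overstate it. A diner who finds a restaurant slightly overrated gives it one star. A council member who wants a little more money for parks proposes to spend the whole budget on them. When many issues are at stake at once, on how many of them does anyone stay moderate?

Wu, Zhu, Cai and Zhu~\cite{wu} introduced the Battling Influencers Game to model such behavior. Their exaggeration theorem (Theorem~4 there) says that, for distinct targets, at most one influencer plays in the interior of the action space. In high dimension this leaves much room. A point is on the boundary of a cube as soon as one coordinate is extreme. If $k_i$ is the dimension of the face on which influencer $i$ plays, the theorem only gives $\sum_i k_i\le n(d-1)+1$.

Our main result, Theorem~\ref{thm:main}, reduces this bound to $d$ for almost all targets, and to a sharp Poisson bound for randomly perturbed targets. Thus \textbf{the total amount of moderation stays bounded however many influencers join the battle}. Some assumption beyond distinctness is unavoidable (Example~\ref{eg:distinct}). We also prove a version for coarse correlated equilibria, where the all-but-one statement itself fails.

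As a use case we return to value alignment. In~\cite{wu} the maximum likelihood learner is linked to BIG by an empirical affine approximation. We treat a regularized maximum likelihood learner exactly.

\section{Related Work}

The closest work after~\cite{wu} is by Li et al.~\cite{li}. They retain the all-but-one theorem for general action spaces, solve the game coordinate by coordinate on boxes, and study a Bayesian variant on boxes. For boxes, our bound $\sum_i k_i\le d$ follows from their decomposition. They list non-affine receivers as future work. Extreme voting under the mean rule was studied earlier on an interval~\cite{renault} and on a simplex~\cite{puppe}. Kleine Buening et al.~\cite{buening} study manipulation of preference learning from the viewpoint of mechanism design.

The number $d$ is familiar from the Shapley--Folkman lemma~\cite{starr}, whose version with face dimensions is used in~\cite{dey}, and from generic mixed subdivisions of polytopes~\cite{huber}. Our almost-everywhere bound is an equilibrium counterpart of these results. To our knowledge, the Poisson and binomial bounds and the theorem on coarse correlated equilibria are new.

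The proofs borrow several ideas. Reading a face dimension from the derivative of a solution map is standard in constrained regression~\cite{meyer}. Changing variables by the gradient of a convex function is standard in optimal transport~\cite{mccann}. The resulting Gaussian integral is the Wills functional, for which we use McMullen's inequality~\cite{mcmullen,vitale}. The covering argument in Section~\ref{sec:loss} comes from the theory of singular sets of convex functions~\cite{zajicek,alberti}. The use of variances in Section~\ref{sec:cce} is inspired by Cassels~\cite{cassels}.

\section{Problem Definition}

In the game of~\cite{wu}, which we call \emph{affine BIG}, player $i\in[n]$ picks $x_i$ in a compact convex set $\X\subset\R^d$. The receiver forms $\hat x=w_0x_0+\sum_{i=1}^n w_ix_i$, and player $i$ has loss $\|\hat x-t_i\|^2$ for a target $t_i\in\R^d$. We assume $w_i\ne0$ for $i\in[n]$. It is convenient to work with the contributions $u_i=w_ix_i$, and to allow more general receivers.

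\begin{df}[Smooth BIG]\label{df:game}
Player $i$ picks $u_i$ in a nonempty compact set $U_i\subset\R^d$. Let $b\in\R^d$, and let $\Psi:\R^d\to\R$ be convex with $\beta$-Lipschitz gradient, $\beta>0$. The aggregate, the receiver and the losses are
\begin{equation}\label{eq:game}
s=b+\sum_{i=1}^n u_i,\qquad \hat x=\nabla\Psi(s),\qquad \ell_i(u)=\Psi(s)-t_i^\top s .
\end{equation}
We write $K_i=\conv U_i$, $K=\prod_iK_i$ and $t=(t_1,\dots,t_n)$. The game is \emph{convex} if $U_i=K_i$ for all $i$.
\end{df}

Affine BIG is the case $\Psi(s)=\frac12\|s\|^2$, $\beta=1$, $b=w_0x_0$, $U_i=w_i\X$. There $\ell_i$ equals $\frac12\|\hat x-t_i\|^2$ up to a constant.

\begin{df}[Moderation]
The directions in which player $i$ can move both ways form the subspace
\[
L_i=\{v\in\R^d: u_i\pm\delta v\in K_i\text{ for some }\delta>0\}.
\]
The \emph{moderation} of player $i$ is $k_i=\dim L_i$, the dimension of the smallest face of $K_i$ containing $u_i$.
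\end{df}

Thus $k_i=d$ in the interior, and $k_i=0$ exactly on the set $\ext K_i$ of extreme points. On a cube, $k_i$ counts the non-extreme coordinates. It is a Borel function of $u_i$, since the centers of $k$-dimensional balls of a given radius inside $K_i$ form a compact set.

The Gaussian width of a compact set $C$ is $\omega(C)=\E\max_{z\in C}\xi^\top z$, where $\xi$ is standard Gaussian. It is additive over Cartesian products, and $\omega(wC)=|w|\,\omega(C)$.

\begin{df}[Smoothed targets]
The targets are \emph{$\sigma$-smoothed} if they are independent and $t_i\sim N(\bar t_i,\sigma^2I_d)$, with arbitrary means $\bar t_i$. They are drawn before play and are common knowledge. We set
\[
\mu_i=\beta\,\omega(K_i)/\sigma,\qquad \mu=\sum_{i=1}^n\mu_i .
\]
\end{df}

In affine BIG with $\sum_{i=1}^n|w_i|=1$ we have $\mu=\omega(\X)/\sigma$.

\section{Pure NEs of BIG and Their Faces}

The potential function of~\cite{wu} carries over directly.

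\begin{prop}[Potential game]\label{prop:pot}
Smooth BIG has the exact potential $\phi(u)=\Psi(s)-\sum_it_i^\top u_i$, and hence has a pure NE. In a convex game the pure NEs are the minimizers of $\phi$ on $K$, and they are characterized by
\begin{equation}\label{eq:foc}
(t_i-\hat x)^\top(z-u_i)\le0\qquad\forall z\in K_i,\ i\in[n].
\end{equation}
\end{prop}
\begin{proof}
The difference $\ell_i-\phi$ does not depend on $u_i$, so any minimizer of $\phi$ on $\prod_iU_i$ is a pure NE. The function $\phi$ is convex with $\nabla_{u_i}\phi=\hat x-t_i$. In a convex game, \eqref{eq:foc} is therefore the optimality condition both for each block separately and for the product $K$.
\end{proof}

By~\eqref{eq:foc}, $t_i-\hat x$ is orthogonal to $L_i$. So $k_i=d$ forces $\hat x=t_i$, which is the all-but-one theorem. Distinctness alone gives essentially nothing more.

\begin{eg}[Distinct targets are not enough]\label{eg:distinct}
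Let $\X=[-1,1]^d$, $n$ be even, $w_i=1/n$ and $b=0$. With $e_1$ the first coordinate vector, take $t_i=(-1)^i\,i\,e_1$. The profile $x_i=(-1)^ie_1$ has $\hat x=0$ and satisfies~\eqref{eq:foc}. Every player has $k_i=d-1$.
\end{eg}

We will show that this is atypical. A player with room to move responds strongly to changes in the targets, and a bounded action cannot respond strongly everywhere. To make this precise we use two classical facts.

\begin{itemize}
\item \emph{Alexandrov's theorem}~\cite{evans}. A finite convex function $\Phi$ on $\R^N$ has, at almost every $t$, an expansion $\Phi(t+y)=\Phi(t)+\nabla\Phi(t)^\top y+\frac12y^\top Hy+o(\|y\|^2)$ with $H=H(t)$ symmetric and positive semidefinite.
\item \emph{McMullen's inequality}~\cite{mcmullen}, in its Gaussian form~\cite{vitale}. For nonempty compact convex $C\subset\R^N$,
\begin{equation}\label{eq:wills}
(2\pi)^{-N/2}\int_{\R^N}e^{-\dist(y,C)^2/2}\,dy\le e^{\omega(C)}.
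\end{equation}
\end{itemize}

The parameter $\alpha$ in the next lemma is zero until Section~\ref{sec:cce}.

\begin{lem}[Counting free directions]\label{lem:key}
Let $f:K\to\R$ be lower semicontinuous, let $\alpha\ge0$, and put
\[
\kappa=\alpha+\beta,\qquad Q(v)=\beta\Big\|\sum_iv_i\Big\|^2+\alpha\sum_i\|v_i\|^2 .
\]
Suppose each $u\in K$ is assigned subspaces $S_i(u)\subset\R^d$ whose dimensions $m_i(u)$ are Borel functions of $u$. Suppose that for each $v\in\prod_iS_i(u)$ and all small enough $\delta>0$, we have $u\pm\delta v\in K$ and
\begin{equation}\label{eq:second}
f(u+\delta v)+f(u-\delta v)-2f(u)\le\delta^2Q(v).
\end{equation}
Then for almost every $t\in\R^{nd}$, the function $f(u)-t^\top u$ has a unique minimizer $u(t)$ on $K$, and $Q$ is positive definite on $\prod_iS_i(u(t))$. If $t$ is random with an upper semicontinuous density $\rho$, then for all $\lambda_1,\dots,\lambda_n\ge0$,
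\begin{equation}\label{eq:key}
\E\prod_i(1+\lambda_i)^{m_i(u(t))}\le\int_{\R^{nd}}\max_{z\in C}\rho(y-z)\,dy,\qquad C=\prod_i\kappa\lambda_iK_i .
\end{equation}
For $\sigma$-smoothed targets the right side is at most $\exp\big(\frac\kappa\beta\sum_i\lambda_i\mu_i\big)$.
\end{lem}

\begin{proof}
The function $\Phi(t)=\max_{u\in K}\,(t^\top u-f(u))$ is convex and Lipschitz, and each maximizer is a subgradient of $\Phi$ at $t$. Fix $t$ at which Alexandrov's expansion holds. The maximizer $u=u(t)$ is then unique and equals $\nabla\Phi(t)$.

\emph{Step 1: free directions force curvature.} Let $y\in\R^{nd}$ and $v\in\prod_iS_i(u)$. Use $u\pm\delta v$ as candidates in the maxima defining $\Phi(t\pm\delta y)$. By~\eqref{eq:second},
\[
\Phi(t+\delta y)+\Phi(t-\delta y)-2\Phi(t)\ge\delta^2\big(2y^\top v-Q(v)\big).
\]
Dividing by $\delta^2$ and letting $\delta\to0$ gives
\begin{equation}\label{eq:hess}
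y^\top Hy\ge2y^\top v-Q(v).
\end{equation}
If $Q(v)=0$, we may fix $y=v$ and then replace $v$ by arbitrarily large multiples in~\eqref{eq:hess}. This forces $v=0$, so $Q$ is positive definite on $\prod_iS_i(u)$.

Choose an orthonormal basis of each $S_i(u)$ and place it in block $i$ of $\R^{nd}$. Let $B$ have these vectors as columns, and let $\Gamma$ be the matrix of $Q$ in this basis. Then $\Gamma$ is positive definite and all its diagonal entries equal $\kappa$. Taking $v=B\Gamma^{-1}B^\top y$ in~\eqref{eq:hess} yields $H\succeq B\Gamma^{-1}B^\top$.

\emph{Step 2: a determinant bound.} Let $\Lambda$ be block diagonal with blocks $\kappa\lambda_iI_d$. The matrix $D=B^\top\Lambda B$ is diagonal, with entry $\kappa\lambda_i$ repeated $m_i(u)$ times. Monotonicity of the determinant and Sylvester's identity give
\[
\det(I+\Lambda H)=\det(I+\Lambda^{1/2}H\Lambda^{1/2})\ge\det(I+\Gamma^{-1}D)=\sum_{A}\frac{\det\Gamma_{A^c}}{\det\Gamma}\prod_{a\in A}D_{aa}.
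\]
Here $A$ runs over the sets of columns of $B$, and $\Gamma_{A^c}$ is the complementary principal submatrix. The Fischer and Hadamard inequalities give $\det\Gamma\le\kappa^{|A|}\det\Gamma_{A^c}$. Hence
\begin{equation}\label{eq:det}
\det(I+\Lambda H)\ge\prod_a(1+D_{aa}/\kappa)=\prod_i(1+\lambda_i)^{m_i(u)}.
\end{equation}
If all $m_i(u)$ vanish, this holds simply because $H\succeq0$.

\emph{Step 3: change of variables.} Let $\eta_\delta$ be a standard mollifier of radius $\delta$. Then $\Phi_\delta=\Phi*\eta_\delta$ is smooth and convex. Its gradient lies in $K$, being an average of points of $K$. Define $T(t)=t+\Lambda\nabla\Phi_\delta(t)$.

This map is injective. Indeed, suppose $T(t)=T(t')$ and put $p=\nabla\Phi_\delta(t)-\nabla\Phi_\delta(t')$. Convexity gives $0\le p^\top(t-t')=-p^\top\Lambda p$, so $\Lambda p=0$ and $t=t'$. The Jacobian determinant of $T$ is $\det(I+\Lambda\nabla^2\Phi_\delta)\ge1$. Write $\rho^\sharp$ for the integrand on the right of~\eqref{eq:key}. Since $T(t)-t\in C$, we have $\rho(t)\le\rho^\sharp(T(t))$. Therefore
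\begin{equation}\label{eq:cov}
\int\rho(t)\det\big(I+\Lambda\nabla^2\Phi_\delta(t)\big)\,dt\le\int\rho^\sharp(y)\,dy .
\end{equation}
Wherever Alexandrov's expansion holds, $\nabla^2\Phi_\delta(t)\to H(t)$ as $\delta\to0$. This is because the remainder in the expansion is $o(\delta^2)$ on the ball of radius $\delta$, while $\int\|\nabla^2\eta_\delta\|=O(\delta^{-2})$. Now \eqref{eq:key} follows from \eqref{eq:det}, \eqref{eq:cov} and Fatou's lemma.

For smoothed targets, $\rho^\sharp(y)=(2\pi\sigma^2)^{-nd/2}\exp\big(-\dist(y-\bar t,C)^2/(2\sigma^2)\big)$. By~\eqref{eq:wills} its integral is at most $e^{\omega(C)/\sigma}$, and $\omega(C)/\sigma=\frac\kappa\beta\sum_i\lambda_i\mu_i$.
\end{proof}

We can now state the main result. It needs no smoothness or polyhedrality of the action spaces.

\begin{thm}[All-But-A-Few Exaggeration to Extreme Points]\label{thm:main}
Consider a convex smooth BIG, and let $\lambda_1,\dots,\lambda_n\ge0$.
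\begin{enumerate}
\item[(a)] For almost every $t$ there is exactly one pure NE. At this NE the sum $L_1+\dots+L_n$ is direct, so
\begin{equation}\label{eq:budget}
\sum_{i=1}^nk_i\le d .
\end{equation}
In particular all but at most $d$ players choose extreme points. If some player $i$ is interior, then $\hat x=t_i$ and every other player chooses an extreme point.
\item[(b)] For $\sigma$-smoothed targets,
\begin{equation}\label{eq:poisson}
\E\prod_{i=1}^n(1+\lambda_i)^{k_i}\le\exp\Big(\sum_{i=1}^n\lambda_i\mu_i\Big).
\end{equation}
\item[(c)] In affine BIG with all $w_i>0$, suppose $\X$ has nonempty interior and the targets are independent and uniform on $\X$. Then
\begin{equation}\label{eq:binomial}
\E\prod_{i=1}^n(1+\lambda_i)^{k_i}\le\prod_{i=1}^n(1+\lambda_iw_i)^d .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:key} with $f(u)=\Psi(b+\sum_iu_i)$, $\alpha=0$ and $S_i=L_i$. Condition~\eqref{eq:second} holds because $\nabla\Psi$ is $\beta$-Lipschitz. By Proposition~\ref{prop:pot}, the minimizers of $f(u)-t^\top u$ are the pure NEs. Positive definiteness of $Q$ says that $v_i\in L_i$ and $\sum_iv_i=0$ imply $v=0$. Together with~\eqref{eq:foc} this proves (a). Part (b) is the last assertion of the lemma.

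In (c), the integrand in~\eqref{eq:key} is $\mathrm{vol}(\X)^{-n}$ times the indicator of $\prod_i(\X+\lambda_iw_i\X)$. By convexity $\X+\lambda_iw_i\X=(1+\lambda_iw_i)\X$, which gives~\eqref{eq:binomial}.
\end{proof}

The right sides of~\eqref{eq:poisson} and~\eqref{eq:binomial} are the generating functions of independent $\mathrm{Poisson}(\mu_i)$ and $\mathrm{Binomial}(d,w_i)$ variables, respectively.

\begin{cor}[Number of moderates]\label{cor:tail}
Let $M$ be the number of players not at an extreme point. In case (b), $\E k_i\le\mu_i$, $\E M\le\mu$, and
\[
\Pr(M\ge m)\le\Pr\Big(\sum_ik_i\ge m\Big)\le e^{-\mu}(e\mu/m)^m\qquad\text{whenever }m\ge\mu>0 .
\]
In case (c), player $i$ is interior with probability at most $w_i^d$.
\end{cor}
\begin{proof}
We have $M\le\sum_ik_i$. By~\eqref{eq:poisson}, $1+\lambda\E k_i\le\E(1+\lambda)^{k_i}\le e^{\lambda\mu_i}$, and we let $\lambda\to0$. The tail bound is Markov's inequality with all $\lambda_i=m/\mu-1$. In case (c), $(1+\lambda)^d\Pr(k_i=d)\le(1+\lambda w_i)^d$, and we let $\lambda\to\infty$.
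\end{proof}

So with uniform targets and $w_i=1/n$, the exceptional interior player allowed by~\cite{wu} exists with probability at most $n^{1-d}$, whatever the shape of $\X$.

\begin{eg}[Mixing documents]
Let $\X$ be the convex hull of $m$ document embeddings of unit norm, and let $\sum_{i=1}^n|w_i|=1$. Then $\omega(\X)\le\sqrt{2\ln m}$. In expectation, all but at most $\sqrt{2\ln m}/\sigma$ influencers promote a single document. This holds for every $n$ and every embedding dimension.
\end{eg}

We next show that all three bounds are sharp.

\begin{prop}[Sharpness]\label{prop:sharp}
Consider affine BIG with $n$ and positive weights $w_1,\dots,w_n$ fixed, and $b=0$.
\begin{enumerate}
\item[(i)] For $\X=[-1,1]^d$, every vector of nonnegative integers $(k_i)$ satisfying~\eqref{eq:budget} occurs on a nonempty open set of targets.
\item[(ii)] For every polytope $\X$ and fixed means $\bar t_i$, we have $\Pr(k_i=1)=(1+o(1))\mu_i$ as $\sigma\to\infty$.
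\item[(iii)] Fix $\tau>0$. Let $\X=[-1,1]^d$, $\bar t=0$ and $\sigma=d\sqrt{2/\pi}/\tau$, so that $\mu_i=\tau w_i$. As $d\to\infty$, the left side of~\eqref{eq:poisson} tends to the right side, and the $k_i$ converge in law to independent $\mathrm{Poisson}(\mu_i)$ variables.
\item[(iv)] Equality holds in~\eqref{eq:binomial} for $\X=[-1,1]^d$, $n=1$ and $w_1\le1$.
\end{enumerate}
\end{prop}
\begin{proof}
On the cube, \eqref{eq:foc} splits into $d$ one-dimensional games, as observed in~\cite{li}.

(i) Assign $k_i$ coordinates to player $i$, disjointly, and let $W=\sum_{j=1}^nw_j$. In a one-dimensional game, a player with $t_j>W$ plays $1$. In a coordinate assigned to $i$, require $t_j>W$ for $j\ne i$ and $|t_i-(W-w_i)|<w_i$. Then exactly player $i$ is interior there. In the remaining coordinates require $t_j>W$ for all $j$.

(ii) The upper bound is in Corollary~\ref{cor:tail}. For the lower bound, choose $r$ with $\|\hat x\|\le r$ for all profiles. The vectors not interior to the normal cone of a vertex of $K_j$ lie in finitely many hyperplanes. So with probability tending to one, for each $j\ne i$ the ball of radius $r$ about $t_j$ is interior to such a cone. By~\eqref{eq:foc}, $u_j$ is then the corresponding vertex.

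Condition on such a $t_{-i}$. The sum $z=\sum_{j\ne i}u_j$ does not depend on $t_i$ and lies in a fixed finite set, and $u_i$ is the projection of $t_i-z$ onto $K_i$. Let $F$ be an edge of $K_i$ with length $|F|$ and normal cone $N_F$. The projection is in the relative interior of $F$ exactly when $t_i-z\in\mathrm{relint}\,F+N_F$. The components of $t_i$ along $F$ and orthogonal to $F$ are independent, so this event has probability
\[
(1+o(1))\,\frac{|F|\,\gamma_F}{\sigma\sqrt{2\pi}},
\]
where $\gamma_F$ is the standard Gaussian measure of $N_F$ in $F^\perp$. Finally, $\sum_F|F|\gamma_F$ is the first intrinsic volume of $K_i$, which equals $\sqrt{2\pi}\,\omega(K_i)$~\cite{schneider,vitale}.

(iii) The $d$ coordinate games are independent and identically distributed. In each of them at most one player is interior, almost surely. By (ii) this is player $i$ with probability $p_i=(1+o(1))\mu_i/d$. Hence $\E\prod_i(1+\lambda_i)^{k_i}=(1+\sum_i\lambda_ip_i)^d\to\exp(\sum_i\lambda_i\mu_i)$ for all real $\lambda_i$, which proves both claims.

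(iv) A coordinate is interior exactly when that coordinate of $t_1$ lies in $(-w_1,w_1)$. So $k_1$ is $\mathrm{Binomial}(d,w_1)$.
\end{proof}

\begin{rmk}
Neyman~\cite{neyman} proved that in a game with compact convex action sets, bounded losses and a continuously differentiable convex potential, every correlated equilibrium is a mixture of minimizers of the potential. For almost every $t$, the NE in Theorem~\ref{thm:main} is therefore also the only mixed or correlated equilibrium.
\end{rmk}

\section{Extensions of BIG}

\subsection{Player-Specific Loss Functions}\label{sec:loss}

Influencers may disagree on which issues matter, and then there need not be a potential. The bound~\eqref{eq:budget} survives, and each unit by which it is exceeded costs one dimension of targets.

Let the action sets $K_i$ be compact and convex. Let the receiver be $\hat x=g(s)$, where $g:\R^d\to\R^d$ is $C^2$ and its Jacobian $Dg$ is everywhere invertible. Let player $i$ have loss $h_i(\hat x-t_i)$, where $h_i:\R^d\to\R$ is differentiable and strongly convex. In this generality we do not claim that a pure NE exists or is unique.

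\begin{thm}[Exaggeration without a potential]\label{thm:general}
For each integer $q\ge1$, the set of $t\in\R^{nd}$ for which some pure NE has $\sum_ik_i\ge d+q$ is empty or has Hausdorff dimension at most $nd-q$. In particular, for almost every $t$, every pure NE satisfies~\eqref{eq:budget}.
\end{thm}
\begin{proof}
Let $N_{i,k}$ be the set of outer normal vectors to $K_i$, including zero, at points of moderation $k$. We first cover $N_{i,k}$ by countably many Lipschitz images of $\R^{d-k}$. Let $P(y)=y-\Pi(y)$, where $\Pi$ is the projection onto $K_i$. This map is Lipschitz. Suppose $v$ is normal at a point $u_i$ with $\dim L_i=k$. Then $v\perp L_i$, so $v$ is normal at every point of the $k$-dimensional convex set $F=K_i\cap(u_i+L_i)$. Hence $P=v$ on $v+F$. The projection of $v+F$ onto some $k$ coordinates has nonempty interior. So $v+F$ meets one of the countably many $(d-k)$-planes obtained by fixing $k$ coordinates at rational values. The images of these planes under $P$ cover $N_{i,k}$.

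At a pure NE, first-order optimality gives $v_i:=-Dg(s)^\top\nabla h_i(g(s)-t_i)\in N_{i,k_i}$. By strong convexity $\nabla h_i$ has a Lipschitz inverse on $\R^d$. Thus
\[
t_i=g(s)-(\nabla h_i)^{-1}\big(-Dg(s)^{-\top}v_i\big)
\]
is a locally Lipschitz function of $(s,v_i)$. The targets admitting a NE with a given vector $(k_i)$ therefore lie in countably many locally Lipschitz images of a Euclidean space of dimension $d+\sum_i(d-k_i)\le nd-q$. Such maps do not increase Hausdorff dimension, and there are finitely many vectors $(k_i)$.
\end{proof}

\subsection{Finite Action Spaces and Coarse Correlated Equilibria}\label{sec:cce}

We return to Definition~\ref{df:game} and allow arbitrary compact $U_i$. This includes the finite game of~\cite{wu}, which can have exponentially many pure NEs and for which~\cite{wu,li} give no exaggeration theorem. We also weaken the solution concept.

\begin{df}[Coarse correlated equilibrium]
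A distribution $\pi$ on $\prod_iU_i$ is an \emph{$\varepsilon$-CCE} if there are $\varepsilon_i\ge0$ with $\sum_i\varepsilon_i\le\varepsilon$ such that
\[
\E_\pi\ell_i(u)\le\E_\pi\ell_i(z,u_{-i})+\varepsilon_i\qquad\forall z\in U_i,\ i\in[n].
\]
\end{df}

Pure, mixed and correlated equilibria are $0$-CCEs. The empirical distribution of repeated play is an $\varepsilon$-CCE if each player $i$ has average regret at most $\varepsilon_i$.

\begin{eg}[All-but-one fails for CCEs]
Let $\X=[-1,1]$, $n$ be even, $w_i=1/n$, $b=0$ and $|t_i|<1/(2n)$. Draw one fair sign $\zeta$ and set $x_i=(-1)^i\zeta/2$. Then $\hat x=0$. After any fixed deviation by player $i$, the variance of $\hat x$ is $1/(4n^2)>t_i^2$. So on an open set of targets there is a $0$-CCE in which all $n$ players stay at distance $1/2$ from the boundary.
\end{eg}

Thus no almost-everywhere statement like Theorem~\ref{thm:main}(a) is possible here. A Poisson bound nevertheless holds, simultaneously for all equilibria. The idea is to compare them with an auxiliary game in which players are rewarded for randomizing. Let $R_i$ be the radius of the smallest ball containing $U_i$.

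\begin{thm}[Exaggeration in every CCE]\label{thm:cce}
Consider any smooth BIG and fix $r\ge1$. For almost every $t$ there is a set $J=J(t)\subset[n]$ such that, for all $\varepsilon\ge0$, every $\varepsilon$-CCE $\pi$ satisfies
\begin{equation}\label{eq:cce}
\sum_{i=1}^n\E_\pi\dist(u_i,\ext K_i)^2\le2\sum_{i\in J}R_i^2+\frac{2\varepsilon}{r\beta}.
\end{equation}
For $\sigma$-smoothed targets and all $\lambda_i\ge0$, these sets satisfy
\begin{equation}\label{eq:J}
\E\prod_{i\in J}(1+\lambda_i)\le\exp\Big((1+r)\sum_i\lambda_i\mu_i\Big).
\end{equation}
In particular $\E|J|\le(1+r)\mu$.
\end{thm}

\begin{proof}
For $z\in K_i$, let $V_i(z)$ be the largest variance $\E\|Z-z\|^2$ of a finitely supported random point $Z\in U_i$ with mean $z$. Then $V_i(z)+\|z\|^2$ is the greatest height above $z$ of the compact set $\conv\{(y,\|y\|^2):y\in U_i\}$. So the maximum is attained and $V_i$ is upper semicontinuous. Every $z\in K_i$ is a convex combination of extreme points, and these belong to $U_i$. Hence
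\begin{equation}\label{eq:V}
\dist(z,\ext K_i)^2\le V_i(z)\le R_i^2 .
\end{equation}

\emph{Step 1: the set $J$.} Put $\alpha=r\beta$ and
\[
f(u)=\Psi\Big(b+\sum_iu_i\Big)-\frac\alpha2\sum_iV_i(u_i).
\]
If $V_i(u_i)=0$, let $S_i(u)=\{0\}$. Otherwise take a maximizing $Z$ and two distinct atoms $y,y'$ of it, and let $S_i(u)$ be the line spanned by $y-y'$. Moving a small mass between these atoms, in either direction, changes the mean and the second moment linearly. So for all small $v\in S_i(u)$,
\[
V_i(u_i+v)+V_i(u_i-v)\ge2\E\|Z\|^2-\|u_i+v\|^2-\|u_i-v\|^2=2V_i(u_i)-2\|v\|^2 .
\]
Thus $f$ satisfies~\eqref{eq:second}. By Lemma~\ref{lem:key}, $f(u)-t^\top u$ has a unique minimizer $\bar u$ for almost every $t$. Write $\bar s=b+\sum_i\bar u_i$, $\bar V_i=V_i(\bar u_i)$ and $J=\{i:\bar V_i>0\}$. The lemma, with $\kappa=(1+r)\beta$, gives~\eqref{eq:J}.

\emph{Step 2: optimality of $\bar u$.} Let $z\in K_i$ and $0<\delta<1$. Mixing maximizing distributions for $\bar u_i$ and $z$ shows that
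\[
V_i\big(\bar u_i+\delta(z-\bar u_i)\big)\ge(1-\delta)\bar V_i+\delta V_i(z)+\delta(1-\delta)\|z-\bar u_i\|^2 .
\]
Replacing $\bar u_i$ by $\bar u_i+\delta(z-\bar u_i)$ cannot decrease $f(u)-t^\top u$. Dividing the change by $\delta$ and letting $\delta\to0$ gives
\begin{equation}\label{eq:lower}
(\nabla\Psi(\bar s)-t_i)^\top(z-\bar u_i)\ge\frac\alpha2\Big(V_i(z)-\bar V_i+\|z-\bar u_i\|^2\Big).
\end{equation}

\emph{Step 3: a deviation.} Let $u\sim\pi$. Independently, let $Z_i\in U_i$ have mean $\bar u_i$ and variance $\bar V_i$. Since $\nabla\Psi$ is $\beta$-Lipschitz,
\[
\ell_i(Z_i,u_{-i})-\ell_i(u)\le(\nabla\Psi(s)-t_i)^\top(Z_i-u_i)+\frac\beta2\|Z_i-u_i\|^2 .
\]
The left side has expectation at least $-\varepsilon_i$. Therefore
\begin{equation}\label{eq:upper}
\E_\pi\big[(\nabla\Psi(s)-t_i)^\top(u_i-\bar u_i)\big]\le\frac\beta2\Big(\E_\pi\|u_i-\bar u_i\|^2+\bar V_i\Big)+\varepsilon_i .
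\end{equation}
Sum~\eqref{eq:upper} over $i$. By convexity $(\nabla\Psi(s)-\nabla\Psi(\bar s))^\top(s-\bar s)\ge0$, so the summed inequality remains true with $\nabla\Psi(\bar s)$ in place of $\nabla\Psi(s)$. Now apply~\eqref{eq:lower} with $z=u_i$ to obtain
\[
\frac\alpha2\sum_i\E_\pi V_i(u_i)+\frac{\alpha-\beta}2\sum_i\E_\pi\|u_i-\bar u_i\|^2\le\frac{\alpha+\beta}2\sum_{i\in J}\bar V_i+\varepsilon .
\]
Since $\alpha\ge\beta$, this and~\eqref{eq:V} prove~\eqref{eq:cce}.
\end{proof}

For example, take the affine receiver with $w_i=1/n$ and any compact $\X$, possibly finite, inside a ball of radius $R$. With $r=1$, every $0$-CCE satisfies
\[
\sum_{i=1}^n\E_\pi\dist(x_i,\ext\conv\X)^2\le2R^2|J|,\qquad\text{where}\quad\E|J|\le2\,\omega(\X)/\sigma .
\]
The sum has $n$ terms, but its bound in expectation does not depend on $n$. For $\varepsilon>0$, take $r=\max(1,n\sqrt\varepsilon)$. Then the \emph{average} of these $n$ terms, in the worst $\varepsilon$-CCE, has expectation at most $4R^2\mu/n+2(R^2\mu+1)\sqrt\varepsilon$. So exaggeration also emerges under any no-regret learning.

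\section{Implications of BIG to Value Alignment}

We use the ideal point model of~\cite{wu}. An ideal point $\theta\in\R^d$ prefers response $y$ to $y'$ with Bradley--Terry--Luce log-odds $\|y'-\theta\|^2-\|y-\theta\|^2=a^\top\theta+c$, where $a=2(y-y')$ and $c=\|y'\|^2-\|y\|^2$.

Annotator $i$ has true ideal point $t_i$ and is given fixed pairs with parameters $(a_{ij},c_{ij})$. There are $N$ pairs in all. For each of its pairs, the annotator reports a frequency $p_{ij}\in[0,1]$ of preferring the first response. The receiver maximizes the average log likelihood of these reports minus $\frac\gamma2\|\theta\|^2$, for an arbitrary $\gamma>0$. This differs from~\cite{wu} in the ridge penalty, and in that frequencies are chosen freely instead of labels being sampled from a fake ideal point.

Up to a constant, the receiver's objective is $s^\top\theta-A(\theta)$, where
\[
s=\sum_iu_i,\qquad u_i=\frac1N\sum_jp_{ij}a_{ij},\qquad A(\theta)=\frac1N\sum_{i,j}\log\big(1+e^{a_{ij}^\top\theta+c_{ij}}\big)+\frac\gamma2\|\theta\|^2 .
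\]
Thus $\hat x=(\nabla A)^{-1}(s)=\nabla\Psi(s)$, where $\Psi$ is the convex conjugate of $A$. This map is smooth and $1/\gamma$-Lipschitz, and its Jacobian is invertible.

We consider two losses. The \emph{Euclidean loss} $\|\hat x-t_i\|^2$ falls under Theorem~\ref{thm:general}. The \emph{KL loss} is the average over the $N$ pairs of $\mathrm{KL}(P_{\hat x}\|P_{t_i})$, plus $\frac\gamma2\|\hat x-t_i\|^2$, where $P_\theta$ is the label distribution under $\theta$. It equals
\[
A(t_i)-A(\hat x)-s^\top(t_i-\hat x)=\Psi(s)-t_i^\top s+A(t_i).
\]
With the KL loss, value alignment is therefore exactly a convex smooth BIG with $\beta=1/\gamma$. A pure NE exists, and Theorem~\ref{thm:main}(a,b) and Theorem~\ref{thm:cce} apply.

\begin{cor}[Almost all reports claim certainty]
Suppose that, for each annotator, any $d$ or fewer of its vectors $a_{ij}$ are linearly independent. Under either loss and for almost every $t$, each pure NE has one of the following forms.
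\begin{enumerate}
\item[(i)] At most $d$ of the $N$ reports lie strictly between $0$ and $1$.
\item[(ii)] Some annotator $i$ obtains $\hat x=t_i$, and every report of every other annotator is $0$ or $1$.
\end{enumerate}
\end{cor}
\begin{proof}
Losses depend on the reports only through the $u_i$, which range over compact convex sets. So a pure NE in reports gives a pure NE in contributions, and $\sum_ik_i\le d$ by Theorem~\ref{thm:main} or~\ref{thm:general}. If $0<p_{ij}<1$, then $a_{ij}\in L_i$. By linear independence, an annotator with $k_i<d$ has at most $k_i$ such reports. If all $k_i<d$, this gives (i). If some $k_i=d$, then all other annotators have moderation zero. Moreover $u_i$ is interior, so the gradient of annotator $i$'s loss in $u_i$ vanishes. That gradient is an invertible matrix times $\hat x-t_i$, which gives (ii).
\end{proof}

Truthful frequencies in this model always lie strictly between $0$ and $1$. Hence, \textbf{apart from the reports of a possible winner, at most $d$ reports are truthful, however large the data set is}.

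\section{Conclusion and Future Work}

We strengthened the exaggeration theorem for BIG from boundary points to extreme points, with sharp bounds on total moderation for generic and for random targets. The generic bound does not need a potential, and a Poisson bound extends to finite action spaces and to every coarse correlated equilibrium. Our receivers are all functions of a sum of contributions, so rank-based rules such as the trimmed mean are not covered. We also leave open whether the alignment game with Euclidean loss always has a pure NE.

\begin{thebibliography}{99}
\bibitem{alberti} G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\R^n$. \emph{Math. Z.} 230, 1999.
\bibitem{cassels} J. W. S. Cassels. Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem. \emph{Math. Proc. Cambridge Philos. Soc.} 78, 1975.
\bibitem{dey} S. S. Dey and J. Xu. Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley--Folkman perspective. arXiv:2601.19003, 2026.
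\bibitem{evans} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}, Section 6.4. CRC Press, 1992.
\bibitem{huber} B. Huber and B. Sturmfels. A polyhedral method for solving sparse polynomial systems. \emph{Math. Comp.} 64, 1995.
\bibitem{buening} T. Kleine Buening, J. Gan, D. Mandal and M. Kwiatkowska. Strategyproof reinforcement learning from human feedback. arXiv:2503.09561, 2025.
\bibitem{li} J. J. Li, Y. Wu, Y. Zhu, J.-Y. Cai and X. Zhu. Pure Nash equilibria under the affine mechanism: a potential game of exaggeration. arXiv:2606.29010, 2026.
\bibitem{mccann} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
\bibitem{mcmullen} P. McMullen. Inequalities between intrinsic volumes. \emph{Monatsh. Math.} 111, 1991.
\bibitem{meyer} M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 2000.
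\bibitem{neyman} A. Neyman. Correlated equilibrium and potential games. \emph{Int. J. Game Theory} 26, 1997.
\bibitem{puppe} C. Puppe and J. Rollmann. Mean versus median voting in multi-dimensional budget allocation problems. A laboratory experiment. \emph{Games Econ. Behav.} 130, 2021.
\bibitem{renault} R. Renault and A. Trannoy. Protecting minorities through the average voting rule. \emph{J. Public Econ. Theory} 7, 2005.
\bibitem{schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
\bibitem{starr} R. M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37, 1969.
\bibitem{vitale} R. A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24, 1996.
\bibitem{wu} Y. Wu, Y. Zhu, J.-Y. Cai and X. Zhu. The Battling Influencers Game: Nash equilibria structure of a potential game and implications to value alignment. arXiv:2502.01127, 2025.
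\bibitem{zajicek} L. Zaj\'{\i}\v{c}ek. On the differentiation of convex functions in finite and infinite dimensional spaces. \emph{Czechoslovak Math. J.} 29, 1979.
\end{thebibliography}

\end{document}
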